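\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\newcommand{\qed}{\mbox{}\hfill$\Box$}
\newcommand{\tml}{\theta_{ML}}
\newcommand{\LL}{\mathcal L}

\title{A Short Proof of Superlinear Convergence\\
for Kullback Proximal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slow final convergence of the expectation maximization (EM) algorithm can
be cured by lowering the weight of the Kullback--Leibler penalty implicit in
each of its steps. Chr\'etien and Hero proved that the resulting Kullback
proximal point algorithm converges superlinearly when the weights $\beta_k$
tend to zero. We give a short proof of their theorem. A three-point inequality
for the penalty shows that every step, starting with the first, multiplies the
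distance to the maximum likelihood estimate by at most a constant times
$\beta_k$. The argument needs no prior convergence result, no stationarity
equation for the iterates and no convexity of the penalty. The same inequality
gives global convergence when the weights do not tend to zero. Both results
apply to the Poisson inverse problem, whose penalty is degenerate.
\end{abstract}

\noindent{\bf Keywords}: {\it EM algorithm, Kullback--Leibler divergence,
proximal point methods, superlinear convergence, emission tomography.}

\section{Introduction}

Likelihoods for incomplete data, such as those of emission tomography
\cite{SV}, can rarely be maximized in closed form. The EM algorithm \cite{DLR}
is a standard remedy: it never lowers the likelihood, but its convergence is in
general only linear. Chr\'etien and Hero \cite{CH} recognized an EM step as a
proximal step, in the sense of Martinet \cite{Mar} and Rockafellar \cite{Roc},
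with a Kullback--Leibler (KL) penalty of weight one. Letting the weight
$\beta_k$ vary gives their Kullback proximal point (KPP) algorithm. Their main
theorem \cite[Theorem 2]{CH} states that, for a smooth likelihood with
negative definite Hessian, KPP converges superlinearly to the maximum
likelihood (ML) estimate whenever $\beta_k\to0$.

The proof in \cite{CH} has two stages. The first establishes convergence
\cite[Theorem 1]{CH} by extracting subsequences and distinguishing whether
$\beta_k$ has a zero or a positive limit; the latter case rests on lemmas on
identifiability and asymptotic regularity. The second linearizes the
stationarity equation of a step about the limit, bounds the linear part from
below, and uses the first stage to absorb the remainder. Later work on
Kullback-type proximal methods \cite{Tse,CH08} analyzes cluster points under
weaker hypotheses. We know of no other published proof of the rate theorem.

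In this paper we replace both stages by one comparison. The point chosen by
the algorithm scores at least as well as the ML estimate in the penalized
problem. Write $e_k$ for the error of the $k$th iterate. By choosing the new
iterate instead of the ML estimate, the algorithm loses at least a constant
times $e_{k+1}^2$ in log-likelihood, and saves at most a constant times
$\beta_ke_ke_{k+1}$ in penalty. Hence $e_{k+1}\le C\beta_ke_k$, which gives
convergence and its speed together.

Several ideas in this argument have earlier sources. Playing quadratic growth
against the Lipschitz constant of a perturbation is a standard device of
sensitivity analysis; see Bonnans and Shapiro \cite[Proposition 4.32]{BS}. The
four-term expression in the proof of Lemma \ref{three} is, up to sign,
McCann's cross-difference from optimal transport, which L\'eger and
Aubin-Frankowski \cite[Section 2.2]{LA} have used in optimization. The test
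point in our proof of global convergence is that of Nesterov \cite{Nes} and
Mairal \cite[Proposition 2.2]{Mai}. Values of the penalized objective are also
compared in \cite[Theorem 3.2.4]{CH08}, to identify cluster points.

Two general arguments are closest to ours. Neither is stated for KPP, but each
can be adapted to give a short proof of the rate theorem. Mairal's
\cite[Section 2]{Mai} bounds the penalty by a quadratic, using that its
gradient vanishes at the current iterate. It yields an error ratio of order
$\sqrt{\beta_k}$, weaker than the order $\beta_k$ implicit in \cite{CH}. The
argument of Balakrishnan, Wainwright and Yu for EM \cite[Theorem 1]{BWY}
reaches order $\beta_k$, but combines two first-order optimality conditions
with strong concavity of the penalized objective and a stability condition on
its gradient. Our proof reaches order $\beta_k$ without any optimality
equation or concavity property of the penalized objective, and without
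evaluating the gradient of the penalty. The only analytic fact it needs about
the penalty is that the mixed second derivative is bounded on a compact set.

Section \ref{sec:back} recalls the algorithm. Section \ref{sec:conv} proves
monotonicity, global convergence and superlinear convergence, and shows that
the results are sharp. Section \ref{sec:poisson} treats Poisson data.

\section{Background}
\label{sec:back}

Let the parameter $\theta$ range over an open convex set
$\Theta\subset\mathbb R^p$; in \cite{CH}, $\Theta=\mathbb R^p$. The
observation $y$ has density $g(y;\theta)$ and log-likelihood
$l_y(\theta)=\log g(y;\theta)$. It is a function of unobserved complete data
$x$ with density $f(x;\theta)$. Write $q(x|y;\theta)=f(x;\theta)/g(y;\theta)$
for the conditional density of $x$ given $y$, and
\[
I_y(\bar\theta,\theta)={\sf E}\Bigl[\log
\frac{q(x|y;\bar\theta)}{q(x|y;\theta)}\Bigm| y;\bar\theta\Bigr]
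\]
for the KL divergence between two such densities. Like every KL divergence, it
satisfies
\begin{equation}
\label{kl}
I_y(\bar\theta,\theta)\ge0,\qquad I_y(\theta,\theta)=0 .
\end{equation}

Given $\theta^0\in\Theta$ and relaxation parameters $\beta_k>0$, the KPP
algorithm selects
\begin{equation}
\label{kpp}
\theta^{k+1}\in\mathop{\rm argmax}_{\theta\in\Theta}
\bigl\{l_y(\theta)-\beta_kI_y(\theta^k,\theta)\bigr\},\qquad k=0,1,\ldots
\end{equation}
Any maximizer may be chosen. Since $\log f=l_y+\log q$, the objective for
$\beta_k=1$ differs from ${\sf E}[\log f(x;\theta)\mid y;\theta^k]$ by a
constant, so that (\ref{kpp}) is then an EM step.

\section{Convergence of the KPP Algorithm}
\label{sec:conv}

\subsection{Monotonicity}

We begin by writing out what (\ref{kpp}) says. Let
\[
\LL=\{\theta\in\Theta : l_y(\theta)\ge l_y(\theta^0)\}.
\]

\begin{proposition}
\label{mono}
For every $k$ and every $\theta\in\Theta$,
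\begin{equation}
\label{compare}
l_y(\theta)-l_y(\theta^{k+1})\le
\beta_k\bigl(I_y(\theta^k,\theta)-I_y(\theta^k,\theta^{k+1})\bigr).
\end{equation}
In particular $\{l_y(\theta^k)\}$ is non-decreasing and all iterates lie in
$\LL$.
\end{proposition}

\noindent{\it Proof:}
Inequality (\ref{compare}) is the definition of $\theta^{k+1}$. At
$\theta=\theta^k$ its right side is at most zero, by (\ref{kl}). \qed

\subsection{Asymptotic Convergence}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm,
$\lambda_{\min}$ for the smallest eigenvalue of a symmetric matrix, and
$\nabla_{12}I_y$ for the matrix of mixed derivatives
$\partial^2I_y(\bar\theta,\theta)/\partial\bar\theta_i\partial\theta_j$. The
following hypotheses are in force throughout this subsection.

\begin{assumptions}
\label{ass}
\mbox{}
\begin{itemize}
\item[(i)] $l_y$ is of class $C^2$ on $\Theta$, and $I_y$ is of class $C^2$ on
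$\Theta\times\Theta$.
\item[(ii)] $\LL$ is compact.
\item[(iii)] $\nabla^2l_y(\theta)$ is negative definite for every
$\theta\in\Theta$.
\end{itemize}
\end{assumptions}

These follow from the hypotheses of \cite{CH}. There $\Theta=\mathbb R^p$,
conditions (i) and (iii) are assumed, and $l_y(\theta)\to-\infty$ as
$\|\theta\|\to\infty$, which gives (ii) for every $\theta^0$. A fourth
hypothesis of \cite{CH}, that the Hessian of $I_y(\bar\theta,\cdot)$ be
positive definite, will not be needed.

The maximum in (\ref{kpp}) is attained: if $\theta^k\in\LL$, every point
outside the compact set $\LL$ scores less than $\theta^k$ does. By (ii) and
(iii), $\LL$ is convex and contains the unique maximizer $\tml$ of $l_y$.
Define the finite constants
\[
m=\min_{\LL}\lambda_{\min}\bigl(-\nabla^2l_y\bigr)>0,\qquad
M=\max_{\LL\times\LL}\|\nabla_{12}I_y\|,\qquad C=\frac{2M}{m}.
\]
As $\nabla l_y(\tml)=0$, Taylor's formula gives
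\begin{equation}
\label{growth}
\frac m2\|\theta-\tml\|^2\le l_y(\tml)-l_y(\theta),\qquad\theta\in\LL .
\end{equation}

The next lemma bounds the right side of (\ref{compare}).

\begin{lemma}
\label{three}
For all $a,b,c\in\LL$,
\[
I_y(a,b)-I_y(a,c)\le M\,\|a-b\|\,\|b-c\| .
\]
\end{lemma}

\noindent{\it Proof:}
Use (\ref{kl}), and then the fundamental theorem of calculus in each argument:
\begin{align*}
&I_y(a,b)-I_y(a,c)\;\le\; I_y(a,b)-I_y(a,c)-I_y(b,b)+I_y(b,c)\\
&\qquad=\int_0^1\!\!\int_0^1(a-b)^{\sf T}\,
\nabla_{12}I_y\bigl(b+s(a-b),\,c+t(b-c)\bigr)\,(b-c)\,ds\,dt .
\end{align*}
Since $\LL$ is convex, the integrand is at most $M\|a-b\|\,\|b-c\|$. \qed

\medskip
Our first theorem contains \cite[Theorem 1]{CH}. It is not used in the proof
of the second.

\begin{theorem}
\label{global}
If $\sum_k(1+\beta_k)^{-1}=\infty$, then $\theta^k\to\tml$. In particular this
holds whenever $\{\beta_k\}$ has a finite limit.
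\end{theorem}

\noindent{\it Proof:}
Put $\Delta_k=l_y(\tml)-l_y(\theta^k)$, $t=1/(1+2C\beta_k)$ and
$\theta=\theta^k+t(\tml-\theta^k)\in\LL$. Apply in turn the concavity of
$l_y$, inequality (\ref{compare}) with (\ref{kl}), Lemma \ref{three} with
$a=c=\theta^k$ and $b=\theta$, and (\ref{growth}):
\begin{align*}
\Delta_{k+1}-(1-t)\Delta_k&\le l_y(\theta)-l_y(\theta^{k+1})
\le\beta_kI_y(\theta^k,\theta)\\
&\le\beta_kMt^2\|\theta^k-\tml\|^2\le C\beta_kt^2\Delta_k .
\end{align*}
As $C\beta_kt\le1/2$, this gives
$\Delta_{k+1}\le\bigl(1-\frac1{2+4C\beta_k}\bigr)\Delta_k$. The series
$\sum_k1/(2+4C\beta_k)$ diverges, so $\Delta_k\to0$, and $\theta^k\to\tml$ by
(\ref{growth}). \qed

\medskip
We come to the main theorem, which contains \cite[Theorem 2]{CH}. Convergence
of $\theta^k$ to $\tml$ is called superlinear if
$\|\theta^{k+1}-\tml\|\le\varepsilon_k\|\theta^k-\tml\|$ with
$\varepsilon_k\to0$. Unless an iterate equals $\tml$, this says that the ratio
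of successive errors tends to zero.

\begin{theorem}
\label{main}
For every $k\ge0$,
\begin{equation}
\label{rate}
\|\theta^{k+1}-\tml\|\le C\beta_k\,\|\theta^k-\tml\| .
\end{equation}
Consequently, if $\beta_k\to0$, then $\theta^k$ converges superlinearly to
$\tml$.
\end{theorem}

\noindent{\it Proof:}
By (\ref{growth}), by (\ref{compare}) at $\theta=\tml$, and by Lemma
\ref{three},
\begin{align*}
\frac m2\|\theta^{k+1}-\tml\|^2&\le l_y(\tml)-l_y(\theta^{k+1})\\
&\le\beta_k\bigl(I_y(\theta^k,\tml)-I_y(\theta^k,\theta^{k+1})\bigr)\\
&\le\beta_kM\,\|\theta^k-\tml\|\,\|\theta^{k+1}-\tml\| .
\end{align*}
If $\theta^{k+1}=\tml$, then (\ref{rate}) is trivial; otherwise divide by
$\frac m2\|\theta^{k+1}-\tml\|$. If $\beta_k\to0$, then eventually
$C\beta_k\le1/2$, so $\theta^k\to\tml$, and we may take
$\varepsilon_k=C\beta_k$. \qed

\subsection{Discussion}

Neither the order $\beta_k$ in (\ref{rate}) nor the condition in Theorem
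\ref{global} can be improved. Let the complete data be two independent
$N(\theta,1)$ variables, of which only the first is observed. Then
$l_y(\theta)=-\frac12(\theta-y)^2$ up to a constant,
$I_y(\bar\theta,\theta)=\frac12(\theta-\bar\theta)^2$, and $C=2$. The
recursion is
\[
\theta^{k+1}-y=\frac{\beta_k}{1+\beta_k}\,(\theta^k-y).
\]
Thus (\ref{rate}) is asymptotically exact up to a factor of two as
$\beta_k\to0$. From $\theta^0\ne y$, the iterates converge to $\tml=y$ if and
only if $\sum_k(1+\beta_k)^{-1}=\infty$.

Both theorems concern the exact recursion (\ref{kpp}). The trust region scheme
of \cite[Section 5]{CH} is a different algorithm and is not considered here.

\section{Application to Poisson Data}
\label{sec:poisson}

Dispensing with the fourth hypothesis of \cite{CH} matters in the example that
motivated KPP. In the model of Shepp and Vardi \cite{SV},
$\Theta=(0,\infty)^p$, and $P=(P_{ji})$ is a non-negative matrix with no zero
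row. The complete data are independent Poisson counts $N_{ji}$ with means
$P_{ji}\theta_i$, and one observes the sums $y_j=\sum_iN_{ji}$. Up to a
constant,
\[
l_y(\theta)=\sum_j\bigl(y_j\log(P\theta)_j-(P\theta)_j\bigr).
\]
Given $y$, the rows of $(N_{ji})$ are independent multinomial vectors with
cell probabilities $\pi_{ji}(\theta)=P_{ji}\theta_i/(P\theta)_j$. Therefore
\[
I_y(\bar\theta,\theta)=\sum_jy_j\sum_{i:\,P_{ji}>0}\pi_{ji}(\bar\theta)
\log\frac{\pi_{ji}(\bar\theta)}{\pi_{ji}(\theta)} .
\]
Scaling $\theta$ does not change $\pi_{ji}(\theta)$, so
$I_y(\bar\theta,r\bar\theta)=0$ for all $r>0$. The Hessian of
$I_y(\bar\theta,\cdot)$ at $\bar\theta$ is thus never positive definite, and
the fourth hypothesis fails. The results above apply under the level set
condition imposed in \cite[Section 6.1]{CH}.

\begin{proposition}
In the Poisson model, suppose that $\LL$ is a compact subset of
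$(0,\infty)^p$. Then Assumptions \ref{ass} hold, and hence so do Theorems
\ref{global} and \ref{main}.
\end{proposition}

\noindent{\it Proof:}
The formulas above give (i), and (ii) is assumed. For (iii), note that
\[
v^{\sf T}\nabla^2l_y(\theta)\,v=-\sum_jy_j\frac{(Pv)_j^2}{(P\theta)_j^2}\le0 .
\]
Suppose this vanishes for some $v\ne0$. Then $(Pv)_j=0$ whenever $y_j>0$, so
$l_y$ is affine in the direction $v$. By (ii), $l_y$ has a maximizer in
$\Theta$; let $D$ be the line through it with direction $v$. An affine
function with an interior maximum is constant, so $D\cap\Theta=D\cap\LL$. This
non-empty subset of the line $D$ would be both open in $D$ and compact, which
is impossible. \qed

\section{Conclusions}

We have derived the superlinear convergence theorem of Chr\'etien and Hero
from the defining inequality of a KPP step, the quadratic decrease of the
log-likelihood away from its maximizer, and one three-point inequality for the
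penalty. The resulting bound holds at every iteration and has the optimal
order in $\beta_k$. A different test point in the defining inequality gives
their global convergence theorem. Since the penalty need not be convex or
separate parameters, both results cover the Poisson inverse problem.

\end{document}
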